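\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Law}{\mathrm{Law}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}

\title{A martingale proof of the error bound for\\ accelerated Schr\"odinger--F\"ollmer samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"odinger--F\"ollmer samplers draw from a distribution on $\R^d$ by simulating a diffusion for one unit of time. Lin, Wang and Zhang proved that a two-stage stochastic Runge--Kutta version with step size $h$ has error $\mathcal{O}((dh)^{3/2}|\ln h|)$ in the $L^2$-Wasserstein distance. We give a short, self-contained proof of their theorem. It rests on two facts: the drift is a martingale along the diffusion, and the internal stage of the scheme has the law of an Euler step. No Taylor expansion is made, and no time derivative or higher spatial derivative of the drift is estimated. The argument needs only a Lipschitz drift and gives the stronger bound $\mathcal{O}(\sqrt d\,h^{3/2})$. It also covers the Monte Carlo drift, with an additional error $\mathcal{O}(M^{-1/2})$ for $M$ samples.
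\end{abstract}

\section{Introduction}

Many computations in statistics and machine learning require samples from a high-dimensional distribution $\mu$. Langevin algorithms obtain them by discretizing an ergodic diffusion over a long time interval, with an Euler scheme \cite{Dal} or a Runge--Kutta scheme \cite{LWME,YW}. A different approach starts from F\"ollmer's diffusion \cite{Fol},
\begin{equation}\label{eq:sde}
\dd X_t=f(t,X_t)\,\dd t+\sqrt\beta\,\dd W_t,\qquad X_0=0,
\end{equation}
whose drift, given in \eqref{eq:drift} below, is chosen so that $X_1\sim\mu$. Here $\beta>0$ is a temperature.

Huang et al.\ \cite{HJK} applied the Euler scheme to \eqref{eq:sde} with $\beta=1$ and bounded its $L^2$-Wasserstein error by $\mathcal{O}(\sqrt{dh})$. Wang and Zhang \cite{WZ1} added the temperature and obtained $\mathcal{O}(dh)$ for smoother drifts. Lin, Wang and Zhang \cite{LWZ} then proposed the stochastic Runge--Kutta Schr\"odinger--F\"ollmer sampler (SRKSFS), recalled in \eqref{eq:scheme}. Their main result \cite[Theorem 3.3]{LWZ} states that its output $Y_N$ after $N=1/h$ steps satisfies\footnote{The output at time $1$ is written $Y_1$ in \cite{LWZ}. The bound is understood for $N\ge2$, since its right-hand side vanishes at $h=1$.}
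\begin{equation}\label{eq:LWZ}
\mathcal W_2(\Law(Y_N),\mu)\le C(dh)^{3/2}|\ln h| .
\end{equation}

The proof in \cite{LWZ}, the only one we know of, expands the local error by the It\^o and Taylor formulas into six groups of terms, several of which are split again. It uses bounds on $D^2f$, $D^3f$, $\partial_{tt}f$, $D\partial_tf$ and $D^2\partial_tf$. The last three bounds blow up at $t=1$, and the logarithm comes from this singularity. The order $3/2$ analysis of Runge--Kutta samplers for diffusion models in \cite{PTW} also proceeds through It\^o--Taylor coefficients. More recently, Wang and Zhang \cite[Section 7]{WZ2} asked for samplers of rate $\mathcal{O}(\sqrt d\,h)$, or of higher order, when the drift is merely Lipschitz. This suggests the following question.

\medskip
\emph{Can the order $3/2$ of the SRKSFS be proved without expanding the drift, from its Lipschitz constant alone?}
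\medskip

We show that it can. The idea is that the Gaussian noise in the internal stage has exactly the variance of a Brownian increment over time $3h/4$. After its linear part is removed, the stage enters the error analysis only through its conditional law, so its noise may be replaced by that increment. The stage then lies within $\mathcal{O}(h^{3/2})$ of the exact solution, along which the drift is a martingale. This leads to the following results.

\begin{itemize}
\item If the drift is Lipschitz in space, then
\[
\mathcal W_2(\Law(Y_N),\mu)\le C_1\sqrt d\,h^{3/2}
\]
with an explicit constant (Theorem \ref{thm:exact}). This implies \eqref{eq:LWZ} and makes the smoothness hypothesis \cite[Assumption 3.1]{LWZ} unnecessary. It also answers the question of \cite{WZ2} in the $L^2$-Wasserstein distance.
\item If the drift is estimated from $M$ Gaussian samples, then under Assumptions 2.1 and 2.2 of \cite{LWZ},
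\[
\mathcal W_2(\Law(\widetilde Y_N),\mu)\le C_1\sqrt d\,h^{3/2}+C_2M^{-1/2}
\]
(Theorem \ref{thm:inexact}). This implies the second error bound of that paper, \cite[Theorem 3.7]{LWZ}.
\end{itemize}

Several ingredients are known, although we include their proofs. The martingale property of the drift is classical; see Lehec \cite{Leh}. The companion martingale for its Jacobian appears in Eldan, Lehec and Shenfeld \cite[Proposition 11]{ELS}. Martingale arguments of this kind were used for first-order samplers of diffusion models in \cite{BDDD,CDG}; see also \cite{Koi} for Wasserstein bounds through the F\"ollmer process. Estimate \eqref{eq:delta} is an $L^2$-regularity bound of the type introduced by J.~Zhang \cite{Zha} for backward SDEs. Treating the mean and the mean square of the local error separately is Milstein's method \cite{MT}, and our residual and Gronwall step are those of \cite{LWZ}. What we add is the replacement of the stage noise, which reduces the Runge--Kutta residual to the two martingales.

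Section \ref{sec:diffusion} sets up the diffusion and its martingales. Section \ref{sec:samplers} proves the two error bounds, and Section \ref{sec:conclusion} contains closing remarks. The appendix recalls why $X_1\sim\mu$.

\section{Schr\"odinger--F\"ollmer diffusion and its martingales}\label{sec:diffusion}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Thus $\|A\|_{\mathrm F}\le\sqrt d\,\|A\|$ for $A\in\R^{d\times d}$. For a random vector $V$ and a random matrix $A$, put
\[
\|V\|_{L^2}:=(\E\|V\|^2)^{1/2},\qquad \|A\|_{L^2}:=(\E\|A\|_{\mathrm F}^2)^{1/2}.
\]
The distance $\mathcal W_2(\nu,\nu')$ is the infimum of $\|V-V'\|_{L^2}$ over all couplings $V\sim\nu$, $V'\sim\nu'$. The Jacobian in the space variable is denoted by $D$. The process $W$ is a standard Brownian motion in $\R^d$, with augmented natural filtration $(\F_t)$. The vectors $\xi,\xi_1,\xi_2,\dots$ are i.i.d.\ with law $\mathcal N(0,\mathbf I_d)$ and independent of $W$.

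\subsection{The process with temperatures}

Fix $\beta>0$. The first two assumptions are Assumptions 2.1 and 2.2 of \cite{LWZ}.

\begin{assumption}\label{ass:ac}
The target $\mu$ has a density $g$ with respect to $\mathcal N(0,\beta\mathbf I_d)$.
\end{assumption}

\begin{assumption}\label{ass:g}
Both $g$ and $\nabla g$ are $L_g$-Lipschitz, and $g\ge\rho$ for a constant $\rho>0$.
\end{assumption}

For $(t,x)\in[0,1)\times\R^d$, the drift of \eqref{eq:sde} is defined by
\begin{equation}\label{eq:drift}
f(t,x):=\beta\nabla\log q(t,x),\qquad q(t,x):=\E\, g\big(x+\sqrt{\beta(1-t)}\,\xi\big).
\end{equation}
If $q$ is finite on $[0,1)\times\R^d$, then it is positive and smooth there and solves $\partial_tq+\frac\beta2\Delta q=0$ (see Appendix \ref{app}). For the sampler with exact drift, the following condition is enough.

\begin{assumption}\label{ass:lip}
The function $q$ is finite, and there is a constant $L$ such that $f(t,\cdot)$ is $L$-Lipschitz for every $t\in[0,1)$.
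\end{assumption}

This is a consequence of Assumption \ref{ass:g}. We check it in a form that also covers the Monte Carlo drift.

\begin{proposition}\label{prop:lip}
Let Assumptions \ref{ass:ac} and \ref{ass:g} hold, and put $\kappa:=L_g/\rho$. Let $p(x)=\int g(x+z)\,\nu(\dd z)$, where $\nu$ is a probability measure with a finite first moment. Then $\beta\nabla\log p$ is bounded by $\beta\kappa$ and is $\beta\kappa(1+\kappa)$-Lipschitz. In particular, Assumption \ref{ass:lip} holds with $L=\beta\kappa(1+\kappa)$.
\end{proposition}

\begin{proof}
The function $p$ is finite because $g$ grows at most linearly. By averaging, $p\ge\rho$, and $p$ and $\nabla p$ are $L_g$-Lipschitz. Hence $\|\nabla p\|/p\le\kappa$ and
\[
\Big\|\frac{\nabla p(x)}{p(x)}-\frac{\nabla p(y)}{p(y)}\Big\|
\le\frac{\|\nabla p(x)-\nabla p(y)\|}{p(x)}+\frac{\|\nabla p(y)\|}{p(y)}\,\frac{|p(y)-p(x)|}{p(x)}
\le(\kappa+\kappa^2)\|x-y\|.\qedhere
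\]
\end{proof}

The next statement is F\"ollmer's construction \cite{Fol}. Its standard proof is given in Appendix~\ref{app}.

\begin{proposition}\label{prop:follmer}
Under Assumptions \ref{ass:ac} and \ref{ass:lip}, equation \eqref{eq:sde} has a unique strong solution on $[0,1)$. The limit $X_1:=\lim_{t\uparrow1}X_t$ exists almost surely and has law $\mu$.
\end{proposition}

We now evaluate the drift and its Jacobian along the solution:
\[
U_t:=f(t,X_t),\qquad A_t:=Df(t,X_t),\qquad t\in[0,1).
\]
Since $\|A_t\|\le L$, we have $\|A_t\|_{\mathrm F}\le L\sqrt d$ and $\|A_t^2\|_{\mathrm F}\le L^2\sqrt d$.

\begin{lemma}\label{lem:mart}
Let Assumptions \ref{ass:ac} and \ref{ass:lip} hold. For $0\le s\le t<1$,
\begin{equation}\label{eq:U}
U_t-U_s=\sqrt\beta\int_s^tA_r\,\dd W_r,\qquad \|U_t-U_s\|_{L^2}\le L\sqrt{\beta d\,(t-s)} .
\end{equation}
For any finite family of non-overlapping intervals $[a_k,b_k]\subset[0,1)$,
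\begin{equation}\label{eq:A}
\Big(\sum_k\|A_{b_k}-A_{a_k}\|_{L^2}^2\Big)^{1/2}\le(L+2L^2)\sqrt d .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal L:=\partial_t+f\cdot\nabla+\frac\beta2\Delta$ act entrywise. By the heat equation for $q$, the function $v=\beta\log q$ satisfies $\partial_tv+\frac12\|\nabla v\|^2+\frac\beta2\Delta v=0$. Since $f=\nabla v$, differentiating once and twice in $x$ gives
\[
\mathcal Lf=0,\qquad \mathcal L(Df)=-(Df)^2 .
\]
The first identity yields \eqref{eq:U}, by It\^o's formula and It\^o's isometry. The second shows that $K_t:=A_t+\int_0^tA_r^2\,\dd r$ is a local martingale. As $\|K_t\|_{\mathrm F}\le(L+L^2)\sqrt d$, it is a bounded martingale, and its increments are orthogonal. Thus
\[
\Big(\sum_k\|K_{b_k}-K_{a_k}\|_{L^2}^2\Big)^{1/2}\le(L+L^2)\sqrt d,
\qquad\text{while}\qquad
\sum_k\Big\|\int_{a_k}^{b_k}A_r^2\,\dd r\Big\|_{L^2}\le L^2\sqrt d .
\]
The triangle inequality gives \eqref{eq:A}.
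\end{proof}

By \eqref{eq:U}, $U$ is bounded in $L^2$. Therefore $X_t=\int_0^tU_s\,\dd s+\sqrt\beta\,W_t$ holds at $t=1$ as well.

\section{Error bounds for accelerated samplers}\label{sec:samplers}

\subsection{The accelerated sampler with exact drift}

Let $N\ge1$, $h=1/N$ and $t_n=nh$. For $0\le n<N$, set
\[
\Delta W_n:=W_{t_{n+1}}-W_{t_n},\qquad
\Delta Z_n:=\int_{t_n}^{t_{n+1}}(W_s-W_{t_n})\,\dd s,\qquad
\tau:=\frac{3h}4,\qquad
\zeta_n:=\frac{3\Delta Z_n}{2h}.
\]
The SRKSFS of \cite[(3.9)--(3.10)]{LWZ}, which is R\"o\ss ler's scheme SRA1 \cite{Ros} applied to \eqref{eq:sde}, reads
\begin{equation}\label{eq:scheme}
\begin{aligned}
Y_{n+1}&=Y_n+h\,\Phi_n(Y_n)+\sqrt\beta\,\Delta W_n,\qquad Y_0=0,\\
\Phi_n(x)&:=\tfrac13f(t_n,x)+\tfrac23f\big(t_n+\tau,\;x+\tau f(t_n,x)+\sqrt\beta\,\zeta_n\big).
\end{aligned}
\end{equation}
The drift is evaluated only at times smaller than $1$.

The vector $\Delta Z_n=\int_{t_n}^{t_{n+1}}(t_{n+1}-r)\,\dd W_r$ is centered Gaussian with covariance $\frac{h^3}3\mathbf I_d$, and $\frac9{4h^2}\cdot\frac{h^3}3=\tau$. This gives the observation behind the proof:
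\begin{equation}\label{eq:samelaw}
\zeta_n\ \text{ and }\ \zeta_n':=W_{t_n+\tau}-W_{t_n}\ \text{ are each independent of $\F_{t_n}$, with law }\mathcal N(0,\tau\mathbf I_d).
\end{equation}

\begin{thm}[Main result: exact drift]\label{thm:exact}
Let Assumption \ref{ass:ac} hold, together with Assumption \ref{ass:g} or, more generally, Assumption \ref{ass:lip}. Then, for every $N\ge1$,
\[
\mathcal W_2(\Law(Y_N),\mu)\le\max_{0\le n\le N}\|X_{t_n}-Y_n\|_{L^2}\le C_1\sqrt d\,h^{3/2},
\]
where $C_1:=2\sqrt\beta\,L(1+3L)\,e^{L+L^2/2}$. In particular, \eqref{eq:LWZ} holds for all $N\ge2$ with $C=C_1/\ln2$.
\end{thm}

\begin{proof}
Write $\E_n:=\E[\,\cdot\mid\F_{t_n}]$. The exact solution satisfies the recursion \eqref{eq:scheme} up to an $\F_{t_{n+1}}$-measurable residual:
\begin{equation}\label{eq:R}
X_{t_{n+1}}=X_{t_n}+h\,\Phi_n(X_{t_n})+\sqrt\beta\,\Delta W_n+R_n,\qquad
R_n:=\int_{t_n}^{t_{n+1}}U_s\,\dd s-h\,\Phi_n(X_{t_n}).
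\end{equation}
We subtract the same affine function of the noise from the exact drift and from the drift at the stage. For $s\in[t_n,t_{n+1})$ and $z\in\R^d$, define
\begin{align*}
G_n(s)&:=U_s-U_{t_n}-\sqrt\beta\,A_{t_n}(W_s-W_{t_n}),\\
S_n(z)&:=f\big(t_n+\tau,\;X_{t_n}+\tau U_{t_n}+\sqrt\beta\,z\big)-U_{t_n}-\sqrt\beta\,A_{t_n}z .
\end{align*}
The subtracted terms contribute $hU_{t_n}+\sqrt\beta\,A_{t_n}\Delta Z_n$ both to the integral in \eqref{eq:R} and to $h\,\Phi_n(X_{t_n})$. They cancel, leaving the identity
\begin{equation}\label{eq:split}
R_n=\int_{t_n}^{t_{n+1}}G_n(s)\,\dd s-\tfrac{2h}3\,S_n(\zeta_n).
\end{equation}

\medskip\noindent\emph{Step 1: the exact drift.}
By \eqref{eq:U}, $G_n(s)=\sqrt\beta\int_{t_n}^s(A_r-A_{t_n})\,\dd W_r$. Hence
\begin{equation}\label{eq:G}
\E_nG_n(s)=0,\qquad
\|G_n(s)\|_{L^2}\le\delta_n:=\Big(\beta\int_0^h\|A_{t_n+u}-A_{t_n}\|_{L^2}^2\,\dd u\Big)^{1/2}.
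\end{equation}
For each $u\in[0,h)$, apply \eqref{eq:A} to the intervals $[t_n,t_n+u]$. Squaring and integrating in $u$ gives
\begin{equation}\label{eq:delta}
\Big(\sum_{n=0}^{N-1}\delta_n^2\Big)^{1/2}\le(L+2L^2)\sqrt{\beta dh}.
\end{equation}

\medskip\noindent\emph{Step 2: the stage.}
The vector $S_n(z)$ is a deterministic function of $(X_{t_n},z)$. By \eqref{eq:samelaw}, $S_n(\zeta_n)$ and $S_n(\zeta_n')$ therefore have the same conditional law given $\F_{t_n}$. By the definitions,
\[
S_n(\zeta_n')-G_n(t_n+\tau)
=f\big(t_n+\tau,\;X_{t_n}+\tau U_{t_n}+\sqrt\beta\,\zeta_n'\big)-f\big(t_n+\tau,\;X_{t_n+\tau}\big).
\]
The two spatial arguments on the right differ by $\int_{t_n}^{t_n+\tau}(U_s-U_{t_n})\,\dd s$. The Lipschitz condition and \eqref{eq:U} thus give
\[
\|S_n(\zeta_n')-G_n(t_n+\tau)\|_{L^2}\le\theta:=L^2\sqrt{\beta d}\,h^{3/2}.
\]
With \eqref{eq:G} and the equality of conditional laws, this yields
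\begin{equation}\label{eq:S}
\|\E_nS_n(\zeta_n)\|_{L^2}\le\theta,\qquad \|S_n(\zeta_n)\|_{L^2}\le\delta_n+\theta .
\end{equation}

\medskip\noindent\emph{Step 3: summation.}
By \eqref{eq:split}, \eqref{eq:G} and \eqref{eq:S}, we have $\|\E_kR_k\|_{L^2}\le h\theta$ and $\|R_k\|_{L^2}\le h(2\delta_k+\theta)$. The martingale differences $R_k-\E_kR_k$ are orthogonal, and each has norm at most $\|R_k\|_{L^2}$. Using \eqref{eq:delta}, we get for all $n\le N$
\begin{equation}\label{eq:sumR}
\begin{aligned}
\Big\|\sum_{k<n}R_k\Big\|_{L^2}
&\le\theta+h\Big(\sum_{k<N}(2\delta_k+\theta)^2\Big)^{1/2}
\le2\theta+2h\Big(\sum_{k<N}\delta_k^2\Big)^{1/2}\\
&\le 2L(1+3L)\sqrt{\beta d}\,h^{3/2}=:r_h .
\end{aligned}
\end{equation}
For every realization of the noise, $\Phi_k$ has Lipschitz constant at most $\frac13L+\frac23L(1+\tau L)\le\Lambda:=L+L^2/2$. Subtract \eqref{eq:scheme} from \eqref{eq:R} and sum over the steps. The errors $e_n:=\|X_{t_n}-Y_n\|_{L^2}$ then satisfy
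\begin{equation}\label{eq:gronwall}
e_n\le r_h+\Lambda h\sum_{k<n}e_k .
\end{equation}
By induction, $e_n\le r_h(1+\Lambda h)^n\le r_he^\Lambda=C_1\sqrt d\,h^{3/2}$. Since $X_1\sim\mu$, the Wasserstein distance is at most $e_N$. The last assertion follows from $d\ge1$ and $|\ln h|\ge\ln 2$.
\end{proof}

Solving $C_1\sqrt d\,N^{-3/2}\le\epsilon$ for $N$ gives the cost of the sampler.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm:exact}, the scheme \eqref{eq:scheme} has $\mathcal W_2$-error at most $\epsilon>0$ whenever $N\ge(C_1/\epsilon)^{2/3}d^{1/3}$.
\end{proposition}

\subsection{The accelerated sampler with inexact drift}

In this subsection, Assumptions \ref{ass:ac} and \ref{ass:g} are in force, $\kappa=L_g/\rho$ and $L=\beta\kappa(1+\kappa)$. When $q$ cannot be computed, it is replaced by a sample mean:
\begin{equation}\label{eq:mc}
\widetilde q(t,x):=\frac1M\sum_{j=1}^Mg\big(x+\sqrt{\beta(1-t)}\,\xi_j\big),\qquad
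\widetilde f(t,x):=\frac{\beta\nabla\widetilde q(t,x)}{\widetilde q(t,x)} .
\end{equation}
This is the estimator defined in \cite[(3.67)]{LWZ}.\footnote{That display goes on to rewrite the estimator in a gradient-free form, by Stein's lemma. For finite $M$ the two expressions differ, as the case $g\equiv1$ shows. We use the first expression and make no claim about the second.} Let $\widetilde\Phi_n$ and $\widetilde Y_n$ be given by \eqref{eq:scheme} with $\widetilde f$ in place of $f$. As in \cite{LWZ}, the same samples are used at every step. By Proposition \ref{prop:lip}, $\widetilde f(t,\cdot)$ is $L$-Lipschitz for every realization of the samples.

\begin{lemma}\label{lem:mc}
For all $(t,x)\in[0,1)\times\R^d$,
\[
\|\widetilde f(t,x)-f(t,x)\|_{L^2}\le\eta:=\beta\kappa\big(1+\sqrt\beta\,\kappa\big)M^{-1/2}.
\]
\end{lemma}

\begin{proof}
At the point $(t,x)$, the quantities $\widetilde q$ and $\nabla\widetilde q$ are means of $M$ i.i.d.\ terms with expectations $q$ and $\nabla q$. Since $\|\nabla g\|\le L_g$, we have $\|\nabla\widetilde q-\nabla q\|_{L^2}\le L_g/\sqrt M$. The Gaussian Poincar\'e inequality states that $\operatorname{Var}\varphi(\xi)\le\E\|\nabla\varphi(\xi)\|^2$ for continuously differentiable $\varphi$ \cite[Theorem 3.20]{BLM}. It gives $\|\widetilde q-q\|_{L^2}\le L_g\sqrt{\beta/M}$. Now use $\widetilde q\ge\rho$ and $\|f\|\le\beta\kappa$ in the identity
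\[
\widetilde f-f=\frac{\beta(\nabla\widetilde q-\nabla q)-(\widetilde q-q)f}{\widetilde q}.\qedhere
\]
\end{proof}

\begin{thm}[Main result: inexact drift]\label{thm:inexact}
Let Assumptions \ref{ass:ac} and \ref{ass:g} hold. Then, for all $N,M\ge1$,
\[
\mathcal W_2(\Law(\widetilde Y_N),\mu)\le C_1\sqrt d\,h^{3/2}+C_2M^{-1/2},
\]
where $C_2:=\beta\kappa(1+\sqrt\beta\,\kappa)(1+L/2)\,e^{L+L^2/2}$.
\end{thm}

\begin{proof}
Put $H_k:=X_{t_k}+\tau U_{t_k}+\sqrt\beta\,\zeta_k$. Since $\widetilde f$ is $L$-Lipschitz in space,
\[
\|(\widetilde\Phi_k-\Phi_k)(X_{t_k})\|
\le\big(\tfrac13+\tfrac23L\tau\big)\|(\widetilde f-f)(t_k,X_{t_k})\|
+\tfrac23\|(\widetilde f-f)(t_k+\tau,H_k)\| .
\]
The points $X_{t_k}$ and $H_k$ are functions of $W$, so they are independent of the samples $\xi_j$. Conditioning on $W$ and applying Lemma \ref{lem:mc}, we obtain $\|(\widetilde\Phi_k-\Phi_k)(X_{t_k})\|_{L^2}\le(1+L/2)\eta$.

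The residual of the exact solution in the inexact scheme is $R_k-h(\widetilde\Phi_k-\Phi_k)(X_{t_k})$, and $\widetilde\Phi_k$ is $\Lambda$-Lipschitz. By \eqref{eq:sumR}, inequality \eqref{eq:gronwall} therefore holds for $\|X_{t_n}-\widetilde Y_n\|_{L^2}$, with $r_h+(1+L/2)\eta$ in place of $r_h$. The same induction gives $\|X_1-\widetilde Y_N\|_{L^2}\le e^\Lambda\big(r_h+(1+L/2)\eta\big)$, which is the stated bound.
\end{proof}

Accuracy $\epsilon$ is thus reached with $\mathcal{O}(d^{1/3}\epsilon^{-2/3})$ steps and $M=\mathcal{O}(\epsilon^{-2})$ samples. Table \ref{tab} compares the bounds. As in the earlier papers, the constants in the assumptions are regarded as independent of $d$.

\begin{table}[ht]
\centering\small
\caption{$\mathcal W_2$-error bounds for Schr\"odinger--F\"ollmer samplers, up to constants.}\label{tab}
\medskip
\begin{tabular}{llccc}
\toprule
 & Scheme & Higher derivatives assumed & Discretization & Monte Carlo\\
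\midrule
\cite{HJK} & Euler & No & $\sqrt{dh}$ & $\sqrt{d/M}$\\
\cite{WZ1} & Euler & Yes & $dh$ & $\sqrt{d/M}$\\
\cite{LWZ} & SRKSFS & Yes & $(dh)^{3/2}|\ln h|$ & $\sqrt{d/M}$\\
This paper & SRKSFS & No & $\sqrt d\,h^{3/2}$ & $1/\sqrt M$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and future work}\label{sec:conclusion}

The order $3/2$ of the SRKSFS follows from the identity \eqref{eq:split}, the equality in law \eqref{eq:samelaw} and the orthogonality of martingale increments. Higher derivatives of the drift need not be bounded, because the oscillation of its Jacobian is required only after summation over the steps, where Lemma \ref{lem:mart} controls it. Our estimate comes from a coupling through one Brownian motion, and we do not claim that it is optimal in $\mathcal W_2$. It would be useful to know whether another coupling gives a higher order, and when the exponential dependence on $L$ can be reduced.

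\begin{thebibliography}{99}\small

\bibitem{BDDD} J.~Benton, V.~De Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CDG} G.~Conforti, A.~Durmus and M.~Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. \emph{SIAM J. Math. Data Sci.}, 7, 2025.

\bibitem{Dal} A.~S. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. Soc. Ser. B}, 79, 2017.

\bibitem{ELS} R.~Eldan, J.~Lehec and Y.~Shenfeld. Stability of the logarithmic Sobolev inequality via the F\"ollmer process. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56, 2020. Numbering as in arXiv:1903.04522.

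\bibitem{Fol} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69. Springer, 1985.

\bibitem{HJK} J.~Huang, Y.~Jiao, L.~Kang, X.~Liao, J.~Liu and Y.~Liu. Schr\"odinger--F\"ollmer sampler. \emph{IEEE Trans. Inform. Theory}, 71, 2025.

\bibitem{Koi} Y.~Koike. Wasserstein bounds for denoising diffusion probabilistic models via the F\"ollmer process. arXiv:2605.18069.

\bibitem{Leh} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49, 2013.

\bibitem{LWME} X.~Li, D.~Wu, L.~Mackey and M.~A. Erdogdu. Stochastic Runge--Kutta accelerates Langevin Monte Carlo and beyond. \emph{NeurIPS}, 2019.

\bibitem{LWZ} H.~Lin, X.~Wang and X.~Zhang. Accelerated Schr\"odinger--F\"ollmer samplers. arXiv:2605.26800.

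\bibitem{MT} G.~N. Milstein and M.~V. Tretyakov. \emph{Stochastic Numerics for Mathematical Physics}. Springer, 2004.

\bibitem{PTW} E.~Pfarr, R.~Timofte and F.~Werner. Stochastic sampling for generative diffusion models: from Euler--Maruyama to higher-order schemes. arXiv:2601.18425.

\bibitem{Ros} A.~R\"o\ss ler. Runge--Kutta methods for the strong approximation of solutions of stochastic differential equations. \emph{SIAM J. Numer. Anal.}, 48, 2010.

\bibitem{WZ1} X.~Wang and X.~Zhang. Multimodal sampling via Schr\"odinger--F\"ollmer samplers with temperatures. arXiv:2512.23965.

\bibitem{WZ2} X.~Wang and X.~Zhang. Total variation error bounds for Schr\"odinger--F\"ollmer samplers. arXiv:2611.12447.

\bibitem{YW} B.~Yang and X.~Wang. Accelerating Langevin Monte Carlo via efficient stochastic Runge--Kutta methods beyond log-concavity. arXiv:2605.07939.

\bibitem{Zha} J.~Zhang. A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.}, 14, 2004.

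\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:follmer}}\label{app}

\begin{proof}
We first check the regularity of $q$, using only that it is finite. Writing out the Gaussian kernel in \eqref{eq:drift} gives
\[
q(t,x)=(1-t)^{-d/2}\int_{\R^d}\exp\Big(\frac{2\langle x,y\rangle-t\|y\|^2-\|x\|^2}{2\beta(1-t)}\Big)\,\mu(\dd y).
\]
Finiteness at $t=0$ means that $\mu$ has all exponential moments. We may therefore differentiate under the integral any number of times. So $q$ is positive and smooth on $[0,1)\times\R^d$, and it inherits the equation $\partial_tq+\frac\beta2\Delta q=0$ from the kernel.

Fix $T<1$. On $[0,T]\times\R^d$ the drift is continuous and uniformly Lipschitz in $x$. Hence \eqref{eq:sde} has a unique strong solution on $[0,T]$, and uniqueness in law holds. Put $B:=\sqrt\beta\,W$, and define a probability measure by $\dd\mathbb Q:=g(B_1)\,\dd\mathbb P$. Its density on $\F_t$ is $q(t,B_t)$, and It\^o's formula gives
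\[
\dd q(t,B_t)=q(t,B_t)\,\big\langle\beta^{-1/2}f(t,B_t),\dd W_t\big\rangle .
\]
By Girsanov's theorem, $W'_t:=W_t-\beta^{-1/2}\int_0^tf(s,B_s)\,\dd s$ is a $\mathbb Q$-Brownian motion on $[0,T]$. Moreover $\dd B_t=f(t,B_t)\,\dd t+\sqrt\beta\,\dd W'_t$. As $T$ is arbitrary, $(X_t)_{t<1}$ has the law of $(B_t)_{t<1}$ under $\mathbb Q$. The latter process converges to $B_1$ as $t\uparrow1$, and $B_1$ has law $\mu$ under $\mathbb Q$.
\end{proof}

\end{document}
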